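# A Cubic Law for Multi-View Item Alignment in Social-Aware VR Shopping

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Social-aware VR Group-Item Configuration (SVGIC) problem of Ko et al., each user is shown $k$ distinct items in $k$ slots, and friends gain utility from seeing an item in the same slot. Ko et al. give a 4-approximation and propose multi-view display, in which a slot holds up to $\beta$ items. We study what fraction of the single-view optimum an efficient algorithm must lose when it may use $\beta$ views and each utility term counts once. Our algorithms are unconditional, and our hardness results assume the Unique Games Conjecture and $\mathsf{NP}\ne\mathsf{RP}$.

With two views, the loss is at least an absolute constant for every $k\ge6$. With three views, it is $O(k^{-5})$. When $\beta\to\infty$ and $\beta=k^{o(1)}$, the optimal loss is $k^{-(1+o(1))\beta^3}$. It first vanishes at $\beta=(1+o(1))\sqrt k$. For $n$ users, $O((\log n)^{1/3})$ views always suffice to match the optimum, even an optimum that may teleport users for free. The cubic exponent comes from a hashing scheme that gives every item its own random projective plane.

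## 1. Introduction

A virtual store can show every visitor a different shelf. Ko et al. [1] observed that this freedom conflicts with shopping together, since friends discuss an item most easily when they find it in the same place. Their SVGIC problem shows each of $n$ users $k$ distinct items in $k$ slots. It rewards both individual preferences and the *co-display* of an item to two friends in one slot. They give a 4-approximation and prove $\mathsf{NP}$-hardness within $32/31-\epsilon$.

They also describe two features of VR that ease the conflict. *Teleportation* lets friends discuss an item shown in different slots, at a discount. *Multi-view display* lets one slot hold $\beta$ items. Their work does not quantify what the extra views are worth. We ask how many views an efficient algorithm needs in order to do as well as the optimal configuration.

The main obstacle is *alignment*. Even after the items of every user are chosen, they must be placed consistently.

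**Example 1 (Illustrative Example).** A store has two slots. Ann wants a lamp and a rug, Ben a rug and a chair, and Cal a chair and a lamp. Aligning all three shared items would properly 2-color a triangle, so one discussion is lost. In a larger store with several views, we can instead give each item three slots and let each user show it in any two of them. Any two users who show the item then share a slot for it, and each keeps some freedom to balance her own slots. ∎

Any pairwise intersecting family of slot sets, called a *quorum system*, can replace "two out of three". Our algorithm, *Quorum-Aligned Views* (QAV), selects items by a linear program and gives each item a random quorum system. Majorities, the obvious generalization of Example 1, fail with probability at least $k^{-4\beta^2}$. Projective planes raise the exponent to $\beta^3$, which we show to be optimal.

Our contributions are the following. The lower bounds in the first three items assume the Unique Games Conjecture (UGC) and $\mathsf{NP}\neq\mathsf{RP}$.

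- Three is the least number of views for which the loss tends to zero as $k$ grows.
- The optimal loss is $k^{-\Theta(\beta^3)}$ for large $k$ and $3\le\beta\le k^{1/2-\delta}$. The exponent is $(1+o(1))\beta^3$ when $\beta\to\infty$ and $\beta=k^{o(1)}$.
- The least number of views with no loss on any instance is $(1+o(1))\sqrt k$.
- When $\ln n/\ln k\to\infty$ and $\ln n=k^{o(1)}$, matching free teleportation takes exactly $(1+o(1))(\ln n/\ln k)^{1/3}$ views in the worst case.

Section 2 discusses earlier work. Section 3 states the problem and the main theorems, and proves the lower bounds. Section 4 presents QAV, Section 5 gives extensions, and Section 6 concludes.

## 2. Related Work

**Group-Item Configuration.** The algorithm of [1] adapts the dependent rounding of Kleinberg and Tardos [2]. With one slot, multi-view display is a maximization form of overlapping edge-colored clustering [3], and no alignment is needed. Our item selection is a routine threshold rounding of the linear program in [1]. Our contribution concerns alignment.

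**Quorum Systems.** Maekawa [4] used projective planes as quorum systems, and Naor and Wool [5] showed that their load is optimal. The threshold $\sqrt k$ reflects these facts. Upfal and Wigderson [6] used majorities of replicated copies to simulate shared memory.

**Hashing for Set Intersection.** Storing a key in two of three locations, so that tables can be intersected position by position, is due to Amossen and Pagh [7]; see also [8, 9]. Our three-view scheme is a bucketed form of theirs, and load thresholds for such allocations are studied in [10]. The closest trade-off to ours is that of Yeo [11]. He shows that cuckoo hashing of $k$ keys with failure probability $\delta$ has optimal query overhead $\Theta(1+\sqrt{\log(1/\delta)/\log k})$. There, a query inspects every possible location of a key. In alignment both parties choose locations, and the optimal bucket size turns out to be a cube root. We know of no earlier result of this form.

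**Hardness of Approximation.** Our reduction from Unique Games [12] follows the long-code method of [13]. It uses pairwise independence as in [14], and invariance combined with a reverse Hölder inequality as in [15]. A proof of the UGC has been announced [16]. We keep it as an explicit hypothesis.

## 3. Problem Formulation and Hardness Results

### 3.1 Problem Formulation

An instance has a set $V$ of $n$ users, a set $\mathcal C$ of at least $k$ items, and slots $[k]$. For $u\ne v$, let $\tau(u,v,c)\ge0$ be the social utility of $u$ from viewing $c$ with $v$. We write $\tau(u,u,c)\ge 0$ for the preference utility of $u$ for $c$. The weight $\lambda$ of [1] is absorbed into these numbers. Utilities do not depend on the slot, and subgroup sizes are unrestricted.

**Definition 1 ($\beta$-View Configuration).** A $\beta$-view configuration specifies the set $T_u(c)\subseteq[k]$ of slots in which user $u$ sees item $c$. Each user sees at most $\beta$ items in each slot. One of them is *primary*, and her $k$ primary items are distinct. The utility of the configuration is
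$$\sum_{u,v,c}\tau(u,v,c)\,\mathbf 1[T_u(c)\cap T_v(c)\ne\emptyset].$$

As in [1], only the primary views are subject to the no-duplication constraint. The multi-view objective of [1] rewards repeated copies again. We count each term once, so our algorithmic guarantees also hold for their objective.

The case $\beta=1$ is SVGIC, and $\mathrm{OPT}$ denotes its optimum. Let $\mathrm{TEL}$ be the maximum of $\sum\tau(u,v,c)\mathbf 1[c\in S_u\cap S_v]$ over item sets with $|S_u|\le k$. This is the single-view optimum with undiscounted teleportation, so $\mathrm{TEL}\ge\mathrm{OPT}$.

---

**Problem:** SVGIC with Multiple Views.

**Given:** An SVGIC instance with $k$ slots, and a number of views $\beta$.

**Find:** A $\beta$-view configuration of utility at least $(1-\Delta)\,\mathrm{OPT}$, with $\Delta\ge0$ as small as possible.

---

Let $\mathrm{loss}(k,\beta)$ be the infimum of the values $\Delta$ that a randomized algorithm with polynomial expected running time can guarantee in expectation on all instances with $k$ slots.

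**Theorem 1.** The upper bounds below are unconditional. The lower bounds assume the UGC and $\mathsf{NP}\ne\mathsf{RP}$.

1. There is an absolute constant $\Delta_0>0$ with $\mathrm{loss}(k,2)\ge\Delta_0$ for all $k\ge6$, whereas $\mathrm{loss}(k,3)=O(k^{-5})$.
2. For fixed $\delta>0$, large $k$ and $3\le\beta\le k^{1/2-\delta}$, we have $\mathrm{loss}(k,\beta)=k^{-\Theta_\delta(\beta^3)}$. If $\beta\to\infty$ and $\beta=k^{o(1)}$, then
$$\mathrm{loss}(k,\beta)=k^{-(1+o(1))\beta^3}.$$
3. The least $\beta$ with $\mathrm{loss}(k,\beta)=0$ is $(1+o(1))\sqrt k$.

**Theorem 2.** For $n\ge2$, a configuration of utility at least $\mathrm{TEL}$ with $O((\log n)^{1/3})$ views can be found in expected polynomial time. Three views suffice if $n\le c_0k^5$, for an absolute constant $c_0>0$. If $\ln n/\ln k\to\infty$ and $\ln n=k^{o(1)}$, then $(1+o(1))(\ln n/\ln k)^{1/3}$ views suffice, and this many are necessary in the worst case regardless of running time.

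### 3.2 A Lower Bound Against Teleportation

The following argument shows where the exponent $\beta^3$ comes from.

**Theorem 3.** If $\beta^2<k$, some instance with at most $2k^{(\beta+2)(\beta^2+1)}$ users has no $\beta$-view configuration of utility at least $\mathrm{TEL}$.

*Proof.* Take $M=\beta^2\binom k\beta+1\le k^{\beta+1}$ disjoint blocks of $k$ items. Create one user for each block and one for each set of $\beta^2+1$ items. This gives at most the stated number of users. Let $\tau(u,v,c)=1$ if $c$ belongs to the sets of both $u$ and $v$, and $0$ otherwise. Then $\mathrm{TEL}$ collects every term.

Suppose that a $\beta$-view configuration does so too. Each block user has $\beta k$ views in total, so she shows some item $c$ of her block only within a set $Q_c$ of $\beta$ slots. By the choice of $M$, some $\beta^2+1$ of these items have the same set $Q$. The user who wants exactly these items must show each of them in $Q$. But $Q$ holds only $\beta^2$ items. ∎

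### 3.3 Hardness Results

We next show that a similar obstacle constrains efficient algorithms even when an almost perfectly aligned single-view configuration exists. Both theorems assume the UGC and $\mathsf{NP}\ne\mathsf{RP}$.

**Theorem 4.** For $\beta\ge2$ and $k\ge\beta^2+2$,
$$\mathrm{loss}(k,\beta)\ \ge\ k^{-3-(\beta+1)(\beta^2+1)(k-1)/(k-1-\beta^2)}.$$

**Theorem 5.** There is an absolute constant $\Delta_0>0$ with $\mathrm{loss}(k,2)\ge\Delta_0$ for all $k\ge6$.

A unique game is a regular bipartite graph on $A\cup B$ with a permutation $\pi_{ab}$ of $[R]$ on each edge. A labeling satisfies $ab$ if $\mathrm{lab}(b)=\pi_{ab}(\mathrm{lab}(a))$. The UGC states that for each $\zeta>0$ and some $R$, it is $\mathsf{NP}$-hard to distinguish value at least $1-\zeta$ (YES) from value at most $\zeta$ (NO). Taking disjoint copies of the label set makes $R$ as large as we wish. We use two published results.

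**Fact 1 (Invariance; [17], [18, Section 3]).** Fix a finite probability space $\Omega$, numbers $\gamma,\xi>0$, and a Lipschitz function $\Psi:\mathbb R^t\to\mathbb R$. There is $\iota>0$ such that the following holds for every $R$. Let $F_1,\dots,F_t:\Omega^R\to[0,1]$ have all influences at most $\iota$, and let $\|F_j^{>r}\|_2\le(1-\gamma)^r$ for every degree $r$. Expand them as multilinear polynomials in orthonormal mean-zero functions of the coordinates. Replacing these variables by independent standard Gaussians changes $\mathbb E\,\Psi(F_1,\dots,F_t)$ by at most $\xi$.

**Fact 2 ([19, Theorem 1(ii)]).** Let $G_1,\dots,G_t$ be jointly Gaussian vectors, each of them standard, whose joint covariance is at least $pI$ for some $p>0$. Every measurable $g\ge0$ satisfies $\mathbb E\prod_jg(G_j)\ge(\mathbb E\,g(G_1)^p)^{t/p}$.

**Lemma 1.** Fix $k\ge2$, $\xi>0$ and $\theta\in\{0,1/k\}$. For small enough $\zeta$, a unique game can be mapped in polynomial time to a distribution over $k$-sets of items with the following properties. Here $(c_1,\dots,c_k)$ is a sampled set in uniformly random order.

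- In the YES case, some map $h:\mathcal C\to[k]$ is injective on the sampled set with probability at least $1-\theta-\xi$.
- In the NO case with $\theta=0$, every $\phi:\mathcal C\to2^{[k]}$, $Q\subseteq[k]$ and $t<k$ satisfy
$$\Pr[\phi(c_1)=\dots=\phi(c_t)=Q]\ge\Pr[\phi(c_1)=Q]^{\,t(k-1)/(k-t)}-\xi.$$
- In the NO case with $\theta=1/k$, for every such $\phi$, the law of $(\phi(c_1),\dots,\phi(c_k))$ is within total variation distance $\xi$ of a mixture of i.i.d. laws.

*Proof.* Let $\mathcal D$ be the following distribution on $[k]^k$. With probability $1-\theta$ it is a uniform permutation, and otherwise it is a uniform constant tuple. Its marginals are uniform. For mean-zero $f,g$ on $[k]$, two distinct entries $X,X'$ satisfy $\mathbb Ef(X)g(X')=\rho\,\mathbb Ef(X)g(X)$, where $\rho=\theta-(1-\theta)/(k-1)$. Thus $\rho=-1/(k-1)$ for $\theta=0$, and $\rho=0$ for $\theta=1/k$.

We choose $\gamma$, $\iota$ and $\zeta$ sufficiently small, in this order, and then $R$ sufficiently large. Let $\mathcal C=B\times[k]^R$. Pick $a\in A$ uniformly, and pick independent uniform neighbors $b_1,\dots,b_k$. Draw a $k\times R$ matrix with independent columns from $\mathcal D$, and call its rows $\omega_1,\dots,\omega_k$. Resample each entry uniformly with probability $\gamma$ to obtain $\tilde\omega_j$. Set $c_j=(b_j,\tilde\omega_j\circ\pi_{ab_j}^{-1})$.

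This tuple is exchangeable. It contains a repetition with probability at most $k^2(1-\gamma/2)^R$. Conditioning on distinctness therefore has negligible effect, and we analyze the unconditioned tuple.

In the YES case, let $h(b,x)=x_{\mathrm{lab}(b)}$. This map is injective on the tuple with probability at least $1-\theta-k\gamma-k\zeta$.

In the NO case, define
$$f_{a,Q}(\omega)=\Pr_{b,\tilde\omega}\big[\phi(b,\tilde\omega\circ\pi_{ab}^{-1})=Q\big].$$
Given $a$, the probability that $\phi(c_j)=Q_j$ for all $j\le t$ equals $\mathbb E\prod_jf_{a,Q_j}(\omega_j)$.

Call $a$ *bad* if some coordinate has influence above $\iota$ on some $f_{a,Q}$, and label $a$ by such a coordinate. For each $b$, list the coordinates with influence at least $\iota/2$ on the $\gamma$-noised indicator of some event $\phi(b,\cdot)=Q$. Each list has size at most $2^{k+1}/(\gamma\iota)$. By convexity of influences, at least an $\iota/2$ fraction of the neighbors $b$ of a bad $a$ list $\pi_{ab}(\mathrm{lab}(a))$. If an $\iota$ fraction of $A$ were bad, random labels from the lists would satisfy a $\gamma\iota^3/2^{k+2}>\zeta$ fraction of the edges. So less than an $\iota$ fraction of $A$ is bad.

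Fix an $a$ that is not bad. Apply Fact 1 with $\Omega=\mathcal D$, taking $\Psi$ to be the product of its arguments clipped to $[0,1]$. The noise supplies the required decay in degree. Let $g_Q$ be the clipped polynomial of $f_{a,Q}$. Up to errors that tend to zero with $\iota$,
$$\mathbb E\prod_jf_{a,Q_j}(\omega_j)\approx\mathbb E\prod_jg_{Q_j}(G_j),\qquad \mathbb Ef_{a,Q}\approx\mathbb Eg_Q,$$
where the $G_j$ are standard Gaussian vectors with cross-covariances $\rho I$.

If $\theta=1/k$, the $G_j$ are independent. The number of label tuples depends only on $k$, so averaging over $a$ gives the third property.

If $\theta=0$, the covariance of $(G_1,\dots,G_t)$ has least eigenvalue $p=(k-t)/(k-1)$. Since $g_Q^p\ge g_Q$, Fact 2 gives $\mathbb E\prod_jg_Q(G_j)\ge(\mathbb Eg_Q)^{t/p}$. Jensen's inequality over $a$ gives the second property. ∎

**The SVGIC Instance.** The users are the $k$-sets in the support of this distribution. Draw a user $u$ and a uniform item $c\in u$. Then draw $v$ independently from the conditional law of $u$ given $c$. Let $\tau(u,v,c)$ be the probability of this triple. The utilities sum to $1$, and in the YES case the map $h$ shows that
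$$\mathrm{OPT}\ge1-2(\theta+\xi).\tag{1}$$

Fix a $\beta$-view configuration, and write its utility as $1-L$. Let $T=T_u(c)$, so that $\mathbb E|T|\le\beta$. Let $\nu_c$ be the law of $T$ given $c$, and let $\ell_c$ be the probability that two independent samples from $\nu_c$ are disjoint. Then $L=\mathbb E\,\ell_c$. By averaging,
$$\text{every family of $\nu_c$-mass at least $\alpha$ contains a set $Q$ with }\ \nu_c(T\cap Q=\emptyset)\le\ell_c/\alpha.\tag{2}$$

*Proof of Theorem 4.* Let $\Delta$ be the claimed bound. Take $\theta=0$, $\xi=\Delta$ and $t=\beta^2+1$, and consider the NO case.

Markov's inequality gives $\Pr[|T|\le\beta]\ge1/(\beta+1)\ge2/k$. Call $c$ *light* if $\nu_c(|T|\le\beta)\ge1/k$. Then $c$ is light with probability at least $1/k$. By (2), each light item has a set $\phi(c)$ with $\nu_c(T\cap\phi(c)=\emptyset)\le k\ell_c$, which we enlarge to exactly $\beta$ slots. Set $\phi(c)=\emptyset$ for the other items.

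Some $\beta$-set $Q$ has $\Pr[\phi(c)=Q]\ge k^{-\beta-1}$. If $c_1,\dots,c_t$ all have label $Q$, one of them is absent from $Q$ in the display of $u$, because $Q$ holds only $\beta^2$ items. Lemma 1 and a union bound give
$$k^3\Delta-\Delta\ \le\ \Pr[\phi(c_1)=\dots=\phi(c_t)=Q]\ \le\ tkL\ \le\ k^2L.$$
Hence $L\ge5\Delta$, as $k\ge6$.

In the YES case, (1) shows that an algorithm with loss $\Delta$ has $\mathbb EL\le3\Delta$. It therefore achieves $L<5\Delta$ with probability at least $2/5$. This distinguishes the two cases with one-sided error. ∎

*Proof of Theorem 5.* Let $L_0>0$ be a sufficiently small absolute constant. Theorem 4 covers the finitely many values $6\le k<8/L_0$. For larger $k$, take $\theta=1/k$ and $\xi=L_0/8$. By (1), the YES case has $\mathrm{OPT}\ge1-L_0/2$. We show that $L>L_0$ in the NO case, which gives a loss of at least $L_0/4$ as above. Suppose that $L\le L_0$.

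*Few items have a fixed slot.* Let $r_c=\min_s\nu_c(s\notin T)$. We claim that
$$\Pr[r_c\le\delta]\le8\delta^{1/3}\qquad\text{for }\xi\le\delta\le1.\tag{3}$$
Label each item with $r_c\le\delta$ by a minimizing slot, and label the others by $\emptyset$. Let $X_s$ count the items of $u$ labeled $s$. At least $\sum_s(X_s-2)^+$ labeled items are absent from their slot. Hence $\frac1k\mathbb E\sum_s(X_s-2)^+\le\delta$.

In the mixture given by Lemma 1, a label is nonempty with some probability $H\ge\Pr[r_c\le\delta]-\xi$. The function $\psi(x)=\mathbb E(\mathrm{Bin}(k,x)-2)^+$ is convex. Jensen's inequality gives
$$2\delta\ge\psi(H/k)\ge\binom k3(H/k)^3(1-1/k)^{k-3}\ge H^3/81,$$
which implies (3).

*Almost every item uses two slots.* If $r_c>\delta$, then $\nu_c(|T|\le1)\le\ell_c/\delta$. Taking $\delta=\sqrt{L_0}$ in (3) gives $\Pr[|T|\le1]\le9L_0^{1/6}$. Since $\mathbb E|T|\le2$, it follows that $\Pr[|T|\ne2]\le27L_0^{1/6}$.

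*Almost every item stays within four slots.* Now fix $\delta=10^{-12}$. Call $c$ *regular* if $r_c>\delta$, $\nu_c(|T|\ne2)\le\delta/4$ and $\ell_c\le\delta^2/8$. For small $L_0$, (3) and Markov's inequality show that $c$ is regular with probability at least $0.999$.

For a regular $c$, (2) yields a pair $\{s_1,s_2\}$ that $T$ misses with probability at most $\delta/4$. Since $r_c>\delta$, the pairs containing $s_1$ but not $s_2$ have mass at least $\delta/2$. By (2), one such pair $\{s_1,s_3\}$ is also missed with probability at most $\delta/4$. Symmetrically we obtain a pair $\{s_2,s_4\}$ that avoids $s_1$.

No slot lies in all three pairs. So any pair meeting all three is contained in $P_c=\{s_1,s_2,s_3,s_4\}$. Therefore $\nu_c(|T\cap P_c|=2)\ge1-\delta$.

*Too many slots stay unused.* Set $P_c=\emptyset$ for the other items. Each slot holds two items, so $\sum_j|T_u(c_j)\cap P_{c_j}|\le2\,|\bigcup_jP_{c_j}|$. The union thus covers more than a $0.998$ fraction of the slots in expectation.

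On the other hand, by convexity, $k$ i.i.d. sets of size at most four leave uncovered an expected fraction at least $(1-4/k)^k\ge2^{-8}$. Lemma 1 then bounds the covered fraction by $1-2^{-8}+\xi<0.997$, a contradiction. ∎

## 4. Algorithm Design

We use the compact relaxation of [1]:
$$\mathrm{LP}=\max\Big\{\sum_{u,v,c}\tau(u,v,c)\min(x_u^c,x_v^c)\ :\ 0\le x_u^c\le1,\ \ \sum_cx_u^c\le k\Big\}\ \ge\ \mathrm{TEL}.$$

**Algorithm 1: Quorum-Aligned Views (QAV).**

1. Solve the LP and round it to item sets $S_u$.
2. Draw a random quorum system $\mathcal F_c$ on $[k]$ independently for each item.
3. For each user $u$, try to choose $T_u(c)\in\mathcal F_c$ for all $c\in S_u$, with at most $\beta$ items per slot. If this fails, give $u$ an arbitrary single-view display.
4. Choose the primary items.

**Theorem 6.** Fix $\varepsilon>0$. In expected polynomial time, one can find a $\beta$-view configuration of expected utility at least $(1-\Delta)\mathrm{LP}$, where

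1. $\Delta=O(k^{-5})$ if $\beta\ge3$;
2. $\Delta=(k/\beta^2)^{-(1-\varepsilon)\beta^3}$ if $\beta$ and $k/\beta^2$ are at least a constant $C_\varepsilon$;
3. $\Delta=0$ if $\beta\ge(1+\varepsilon)\sqrt k$ and $k$ is large enough.

In parts 1 and 2, the utility is at least $\mathrm{LP}$ with probability at least $1-n\Delta/2$. Part 3 is deterministic.

### 4.1 LP Rounding and Primary Views

**Lemma 2.** In deterministic polynomial time, one can find sets $S_u$ of size at most $K=k+O(k^{2/3})$ with $\sum\tau(u,v,c)\mathbf 1[c\in S_u\cap S_v]\ge\mathrm{LP}$.

*Proof.* Let $x$ be an optimal solution. If $k<64$, read $64$ for $k$ below. Put
$$\eta=4/\lfloor k^{1/3}\rfloor,\qquad K=(1+2\eta)k,\qquad z_u^c=\min\{1,(1+\eta)x_u^c\}.$$
Draw independent uniform thresholds $\alpha_c\in[0,1]$, and let $R_u=\{c:z_u^c\ge\alpha_c\}$. Set $S_u=R_u$ if $|R_u|\le K$. Otherwise set $S_u=\{c:z_u^c=1\}$, which has size at most $(1+\eta)k$.

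If $z_u^c=z_v^c=1$, then $c\in S_u\cap S_v$ always. Otherwise $c\in R_u\cap R_v$ with probability $(1+\eta)\min(x_u^c,x_v^c)$. Given $\alpha_c$, Chebyshev's inequality bounds $\Pr[|R_u|>K]$ by $2k/(\eta k/2)^2\le\eta/8$. Since $(1+\eta)(1-\eta/4)\ge1$, in all cases $\Pr[c\in S_u\cap S_v]\ge\min(x_u^c,x_v^c)$.

We fix the thresholds by conditional expectations. Each has at most $n+1$ relevant intervals. The required probabilities are computed by dynamic programming over the pair $(|R_u|,|R_v|)$. ∎

**Lemma 3.** Suppose that each slot of a user holds at most $\beta$ items, and each item occupies at most $\beta$ slots. Then distinct primary items can be chosen without reducing the utility.

*Proof.* Any $j$ full slots contain at least $j$ different items. By Hall's theorem, the full slots have distinct representatives. Every other slot has a free view and can take any item that is not yet primary. ∎

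All our quorums have at most $\beta$ slots, so Lemma 3 implements Step 4. If Step 3 succeeds for both $u$ and $v$, every item of $S_u\cap S_v$ is co-displayed to them. For parts 1 and 2 of Theorem 6, it therefore suffices to bound the failure probability of one user by $\Delta/2$.

### 4.2 Alignment with Three Views

Give each item a uniformly random triple $H_c$ of slots, and let $\mathcal F_c$ consist of its three pairs. Step 3 is then a maximum flow problem. Since $K\le1.01k$ for large $k$, the next lemma proves Theorem 6(1).

**Lemma 4.** A fixed set of at most $1.01k$ items can be placed with three views, except with probability $O(k^{-5})$.

*Proof.* We may assume that there are $\lfloor1.01k\rfloor$ items. By the max-flow min-cut theorem, a failure yields a slot set $W$ with
$$\sum_c(|H_c\cap W|-1)^+\ge3|W|+1.\tag{4}$$
Take $W$ minimal. Then $|W|\ge2$, and each $s\in W$ lies in at least four triples that contain another slot of $W$.

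*Large sets.* Let $W_0=[k]$. Let $W_{i+1}$ consist of the slots $s$ that lie in at least four triples meeting $W_i\setminus\{s\}$. By induction, $W\subseteq W_i$ for every $i$.

The neighborhood of a slot converges in law to a tree in which every slot has $\mathrm{Poisson}(3.03)$ child triples, each with two child slots. At most one triple of a slot is its parent. Hence $\Pr[s\in W_i]\le x_i+o(1)$ for fixed $i$, where
$$x_0=1,\qquad x_{i+1}=\Pr\big[\mathrm{Poisson}\big(3.03\,(2x_i-x_i^2)\big)\ge3\big].$$
This map is increasing, and successive evaluation bounds $x_1,\dots,x_6$ by $0.59$, $0.47$, $0.38$, $0.29$, $0.20$ and $0.10$. From then on, $x_{i+1}\le(6.06x_i)^3/6\le0.4x_i$. Fix $i$ with $x_i<1/100$.

With probability $1-k^{-\omega(1)}$, every slot lies in at most $\ln k$ triples. Two such outcomes that differ in $j$ triples have values of $|W_i|$ differing by at most $j(\ln k)^{O(1)}$. This is because membership in $W_i$ depends on a neighborhood of bounded radius. Extend $|W_i|$ from these outcomes to a $[0,k]$-valued function with the same Lipschitz constant. McDiarmid's inequality then gives $\Pr[|W_i|>k/20]=k^{-\omega(1)}$.

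*Small sets.* Fix $W$ of size $w=xk\le k/20$, and let $Y_c=(|H_c\cap W|-1)^+$. We have $\Pr[Y_c=1]\le3x^2$ and $\Pr[Y_c=2]\le x^3$, so $\mathbb E\,x^{-Y_c}\le1+4x$. Thus (4) has probability at most $e^{4.04w}x^{3w+1}$. There are at most $(e/x)^w$ sets of size $w$, so the total probability is at most
$$\sum_{2\le w\le k/20}x\,(155x^2)^w\ \le\ \sum_{w\ge2}155^2\,(w/k)^5\,0.4^{\,w-2}=O(k^{-5}).\qquad∎$$

### 4.3 Alignment with Projective Planes

Suppose that each of $k$ items must use a majority of $d$ random slots. The total load forces $d<2\beta$. Any $2\beta$ items with the same $d$ slots cannot be placed, so the failure probability is at least $k^{-4\beta^2}$. To do better, a quorum must use only a small fraction of the slots available to its item.

Let $q$ be prime and $d=q^2+q+1$. The projective plane of order $q$ has $d$ points and $d$ lines. Each line has $q+1$ points, each point lies on $q+1$ lines, and any two lines meet. For each item $c$, map the points into $[k]$ by a uniformly random injection, and let $\mathcal F_c$ consist of the images of the lines.

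Fix $0<\epsilon\le1/100$ and a set $S$ of at most $(1+\epsilon)k$ items. Throughout this subsection, $q$ and $\Lambda=k/q^2$ are sufficiently large in terms of $\epsilon$. Join each item of $S$ to its $d$ slots. Let $Z(I,W)$ be the number of edges between $I\subseteq S$ and $W\subseteq[k]$. Put
$$a=\epsilon q,\quad b=\epsilon^2q^2,\quad D=(1+\epsilon)^3d,\quad N_0=(1-\epsilon)q^3,\quad w_0=\lceil N_0/b\rceil.$$

**Definition 2 (Dense Pair).** A pair $(I,W)$ is *dense* if
$$Z(I,W)\ge\max\big\{N_0,\ a|I|/2,\ b|W|,\ D(|W|-w_0)\big\}.$$

**Lemma 5.** A dense pair exists with probability at most $\Lambda^{-(1-3\epsilon)q^3}$.

*Proof.* Fix the sizes $i=|I|$ and $w=|W|$, and let $N$ be the maximum in Definition 2. Write $z=N/q^3\ge1-\epsilon$ and $y=\Lambda/z$.

For a fixed pair, $Z(I,W)$ is a sum of independent hypergeometric variables with mean $\mu=idw/k$. If $N\ge\mu$, the Chernoff bound gives
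$$\Pr[Z(I,W)\ge N]\le e^{-Ng(N/\mu)},\qquad g(r)=\ln r-1+1/r.$$
The function $g$ is positive and increasing for $r>1$. From $i\le2N/a$, $w\le N/b$ and $d\le2q^2$, we obtain $N/\mu\ge\epsilon^3y/4$.

To count the pairs, we use $\binom Mj\le(e+eM/\bar j)^{\bar j}$ for $j\le\bar j$. The logarithm of their number is at most
$$\frac{2N}{a}\ln(e+ey)+\frac Nb\ln(e+eqy)\ \le\ \kappa N\ln(e+ey),\qquad \kappa=\frac2{\epsilon q}+\frac{1+\ln q}{\epsilon^2q^2}.$$
Choose $y_0\ge4/\epsilon^3$, depending only on $\epsilon$, such that every $y\ge y_0$ satisfies
$$g(\epsilon^3y/4)-\tfrac\epsilon2\ln(e+ey)\ge(1-\epsilon)\ln y.$$
For large $q$, we have $\kappa\le\epsilon/2$ and $\kappa\ln(e+ey_0)\le g(1+\epsilon)/2$.

*Case $y\ge y_0$.* The union bound over pairs of these sizes is at most $\exp(-(1-\epsilon)q^3z\ln(\Lambda/z))$. The function $z\ln(\Lambda/z)$ increases for $z\le\Lambda/e$, and $z\ge1-\epsilon$. So the bound is at most $\Lambda^{-(1-2\epsilon)q^3}$.

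*Case $y<y_0$.* Here $N>q^3\Lambda/y_0$, while $Dw_0=O_\epsilon(q^3)$. For large $\Lambda$, this gives $Dw\le N+Dw_0\le(1+\epsilon)N$. Hence $\mu\le(1+\epsilon)dw\le N/(1+\epsilon)$. The union bound is at most $\exp(-Ng(1+\epsilon)/2)\le\Lambda^{-q^3}$.

Finally, there are at most $2k^2\le\Lambda^{\epsilon q^3}$ choices of $(i,w)$. ∎

**Lemma 6.** If there is no dense pair, then $S$ can be placed with at most $(1+9\epsilon)q$ items per slot, in expected polynomial time.

*Proof.* We isolate a small congested region, balance the load fractionally, and then round.

*Peeling.* Repeatedly delete a slot with at most $D$ surviving neighbors, or an item with at most $a$ surviving neighbors. A deleted item *renounces* the neighbors that survive at that moment. Each deleted slot then has at most $D$ neighbors that did not renounce it. The surviving pair $(I_0,W_0)$ satisfies $Z(I_0,W_0)\ge\max\{a|I_0|,D|W_0|\}$.

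*Closure.* Start from $(I,W)=(I_0,W_0)$. While possible, add an item with more than $a$ neighbors in $W$, or a slot with more than $b$ neighbors in $I$. Since $D\ge2b$, the inequality
$$Z(I,W)\ge a|I|/2+b|W|$$
holds initially, and each addition preserves it.

We claim that $Z(I,W)<N_0$ throughout. This holds initially, since otherwise $(I_0,W_0)$ would be dense. Consider a first addition that reaches $N_0$. Before it we had $|W|<N_0/b$, so after it $|W|\le w_0$. The resulting pair would be dense, which proves the claim. The rest of the proof needs only that the final pair has $Z(I,W)<N_0$. The algorithm tests this and reports failure otherwise.

*Fractional placement.* Each point lies on at most a $1/q$ fraction of the lines. So if at most $(1-\theta)q$ points are forbidden, at least a $\theta$ fraction of the lines avoid them. A uniform choice among those lines contains any given point with probability at most $1/(\theta q)$.

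Each item chooses a line uniformly, subject to the following rules.

1. An item outside $I$ avoids $W$ and the slots it renounced. It forbids at most $2a$ points, so $\theta=1-2\epsilon$.
2. An item of $I$ with at most $(1-\epsilon)q$ neighbors in $W$ avoids $W$, so $\theta=\epsilon$.
3. Any other item of $I$ is unrestricted, so $\theta=1$. There are fewer than $q^2$ such items, because $Z(I,W)<N_0$.

A slot of $W$ can be used only by items of type 3, so its expected load is at most $q$. A slot outside $W$ was deleted during peeling. It can be used by at most $D$ items of type 1 and at most $b$ items of $I$. Its expected load is at most
$$\frac{D}{(1-2\epsilon)q}+\frac b{\epsilon q}\le(1+8\epsilon)q.$$

*Rounding.* Let the items choose independently. By the Chernoff bound, the load of a slot exceeds $(1+9\epsilon)q$ with probability at most $e^{-\epsilon^2q/3}$. This event depends on at most $2q^2$ items, each with at most $2q^2$ slots. It therefore shares variables with at most $4q^4$ other such events. For large $q$, we have $e(4q^4+1)e^{-\epsilon^2q/3}\le1$. The algorithmic Lovász Local Lemma [20] finds choices that avoid all these events. ∎

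*Proof of Theorem 6(2).* Let $q$ be the largest prime with $(1+9\epsilon)q\le\beta$. By the prime number theorem, $q\ge(1-10\epsilon)\beta$ for large $\beta$. Also $\Lambda\ge k/\beta^2$, and $K\le(1+\epsilon)k$ for large $k$. By Lemmas 5 and 6, a user fails with probability at most $(k/\beta^2)^{-(1-33\epsilon)\beta^3}$. This is at most $\Delta/2$ when $\epsilon$ is small enough in terms of $\varepsilon$. ∎

### 4.4 Removing the Loss

With about $\sqrt k$ views, one plane serves all items, and no randomness is needed.

*Proof of Theorem 6(3).* Let $q$ be the largest prime with $q^2+q\le k$, so that $q=(1-o(1))\sqrt k$. Reserve one slot for each point of $\mathbb F_q^2$ and one for each slope $s\in\mathbb F_q$. For $s,t\in\mathbb F_q$, let $L_{s,t}$ consist of the points of the line $y=sx+s^2+t$ together with the slot of its slope. Any two of these sets intersect.

For fixed $t$, the *batch* $\{L_{s,t}:s\in\mathbb F_q\}$ covers each slot at most twice, since a quadratic has at most two roots. The $q$ batches together cover each slot exactly $q$ times. Each user deals these sets to her items batch by batch, starting again when they run out. Every load is at most
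$$q+2\lceil(K-q^2)/q\rceil=(1+o(1))\sqrt k.\qquad∎$$

*Proof of Theorem 1.* Part 1 follows from Theorems 5 and 6(1).

For part 2, the exponent in Theorem 4 is $O(\beta^3)$ when $\beta\le k^{1/2-\delta}$. It is $(1+o(1))\beta^3$ if also $\beta\to\infty$. For the upper bound, use Theorem 6(1) when $\beta$ is below a large constant, and Theorem 6(2) otherwise. Here $k/\beta^2\ge k^{2\delta}$, and $k/\beta^2=k^{1-o(1)}$ when $\beta=k^{o(1)}$.

Part 3 follows from Theorems 4 and 6(3), since the loss is nonincreasing in $\beta$. ∎

*Proof of Theorem 2.* Whenever $n\Delta\le1$ in Theorem 6, repeating QAV yields utility at least $\mathrm{LP}\ge\mathrm{TEL}$ after at most two trials in expectation. This gives the statement for three views and the upper bound $(1+o(1))(\ln n/\ln k)^{1/3}$. Theorem 3, padded with idle users, gives the matching lower bound.

For the general bound, let $C=\max\{C_{1/2},e^2\}$ and $\beta=\lceil C+(\ln n)^{1/3}\rceil$. If $k\ge C\beta^2$, then Theorem 6(2) gives $\Delta\le e^{-\beta^3}\le1/n$. Otherwise $\sqrt k=O(\beta)$, and Theorem 6(3) applies unless $k$ is bounded. For bounded $k$, place all $K=O(1)$ selected items in the first slot. ∎

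## 5. Extensions for Practical Scenarios

**A. No Additional Items.** QAV selects up to $k+O(k^{2/3})$ items per user. A store may instead require the extra views to show only copies of the $k$ primary items. To meet this requirement, let each user keep the $k$ items of $S_u$ that take part in the most utility, padding her set if it is smaller. Each term involves at most two users, so at most a $2(K-k)/K$ fraction of the utility is lost. Lemma 3 can then draw all primary items from the kept set. Three views thus achieve $(1-O(k^{-1/3}))\,\mathrm{LP}$ in expectation with exactly $k$ distinct items per user.

**B. Commodity Values.** Nonnegative item values, as proposed in [1], only rescale $\tau$. All our results apply unchanged.

**C. Users Who Join and Leave.** In Step 3, a user consults only her own item set and the public quorum systems. A newcomer whose set has size at most $K$ and is chosen independently of those systems succeeds with the probability bounded above. She is then aligned on every shared item with every successfully placed user, and no existing display changes.

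## 6. Conclusion

Measured against the single-view optimum, and under the stated complexity assumptions, two views leave a constant loss for all $k\ge6$. Three views make the loss polynomially small in $k$, and further views reduce it according to a cubic law. Our results are asymptotic, the constants are not optimized, and we report no experiments. Two questions remain open: the leading constant of the exponent when $\beta$ is a fixed power of $k$, and the corresponding law when groups of three or more friends must share a slot.

## References

[1] S.-H. Ko, H.-C. Lai, H.-H. Shuai, D.-N. Yang, W.-C. Lee, and P. S. Yu. Optimizing item and subgroup configurations for social-aware VR shopping. arXiv:2002.04338, 2020.

[2] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 2002.

[3] A. Crane, B. Lavallee, B. D. Sullivan, and N. Veldt. Overlapping and robust edge-colored clustering in hypergraphs. *WSDM*, 2024.

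[4] M. Maekawa. A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. *ACM Trans. Comput. Syst.*, 1985.

[5] M. Naor and A. Wool. The load, capacity, and availability of quorum systems. *SIAM J. Comput.*, 1998.

[6] E. Upfal and A. Wigderson. How to share memory in a distributed system. *J. ACM*, 1987.

[7] R. R. Amossen and R. Pagh. A new data layout for set intersection on GPUs. *IPDPS*, 2011.

[8] D. Eppstein, M. T. Goodrich, M. Mitzenmacher, and M. R. Torres. 2-3 cuckoo filters for faster triangle listing and set intersection. *PODS*, 2017.

[9] B. Pinkas, T. Schneider, C. Weinert, and U. Wieder. Efficient circuit-based PSI via cuckoo hashing. *EUROCRYPT*, 2018.

[10] M. Lelarge. A new approach to the orientation of random hypergraphs. *SODA*, 2012.

[11] K. Yeo. Cuckoo hashing in cryptography: optimal parameters, robustness and applications. arXiv:2306.11220, 2023.

[12] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

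[13] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

[14] P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Comput. Complexity*, 2009.

[15] J. Hązła, T. Holenstein, and E. Mossel. Product space models of correlation: between noise stability and additive combinatorics. *Discrete Analysis*, 2018.

[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[17] E. Mossel. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.*, 2010.

[18] M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. arXiv:0903.3362, 2009.

[19] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. arXiv:1306.2410, 2013.

[20] R. A. Moser and G. Tardos. A constructive proof of the general Lovász Local Lemma. *J. ACM*, 2010.
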